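\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=20mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CC}{\mathbb C}
\newcommand{\DD}{\mathbb D}
\newcommand{\ii}{\mathrm i}
\newcommand{\mm}{\mathfrak m}
\newcommand{\bL}{\boldsymbol\Lambda}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Law}{Law}

\title[Commutators with paired heavy-tailed innovations]{Spectral Distribution of the Commutator of Two Data Matrices with Paired Heavy-Tailed Innovations and Non-Commuting Scaling}
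\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $S_n=X_1X_2^*-X_2X_1^*$, where $X_k=A_kW_k$ is $p\times n$, $W_k$ has $O(n)$ rows and $p/n\to c\in(0,\infty)$. Hazarika and Paul found the limiting spectral distribution of $S_n$ for independent innovations with more than two moments and commuting matrices $\Sigma_k=A_kA_k^*$. We assume that the spectral distributions of the $\Sigma_k$ are tight, and that the pairs of corresponding entries of $W_1,W_2$ are independent and satisfy conditions on their tails and truncated moments. The $\Sigma_k$ need not commute, the two entries of a pair may be dependent, and no moment has to be finite. We prove that the spectral distribution of $S_n$ is almost surely asymptotic to a nonrandom law, given by the unique solution of a distributional fixed point system. For independent standardized entries, the equations of Hazarika and Paul are recovered under Lindeberg's condition, and this condition is necessary already for $\Sigma_1=\Sigma_2=I$. For i.i.d.\ entries with tail index $\alpha\in(0,2)$, the system reduces to equations for two complex numbers, and the approximating law has tails of order $x^{-\alpha}\log x$. The main theorem also applies to the anti-commutator.
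\end{abstract}

\maketitle

\section{Introduction}

The laws of Wigner \cite{Wig} and of Mar\v cenko and Pastur \cite{MP} depend on the entries of a random matrix only through their variances. The same holds for most of their descendants in high-dimensional statistics, where the limiting spectral distribution (LSD) is described by a few equations involving the population spectrum; see \cite{BS}. This universality fails for heavy-tailed or very sparse data.

Commutators of free variables were analyzed by Nica and Speicher \cite{NS}. Hazarika and Paul \cite{HP} studied the commutator $n^{-1}(X_1X_2^*-X_2X_1^*)$ of two data matrices $X_k=\Sigma_k^{1/2}Z_k$ as $p/n\to c\in(0,\infty)$. Their main result \cite[Theorem 4.1]{HP} identifies the LSD under the following hypotheses. All entries of $Z_1,Z_2$ are independent and standardized, with bounded moments of some order above two. The matrices $\Sigma_1,\Sigma_2$ commute, their joint spectral distribution converges, and $p^{-1}\tr\Sigma_k^2$ is bounded. They also treat small departures from commutativity and pose a conjecture in that direction.

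Some of these restrictions have been lifted for other ensembles. For Gram matrices with light-tailed entries, non-commuting covariances are treated in \cite{CDS} and, for mixtures of separable models with bounded norms and six moments, by Deitmar \cite{Dei}. Heavy-tailed Wigner and covariance matrices were studied in \cite{BAG,BDG,BCC}, including variance profiles and diagonal deformations, and Jung \cite{Jung} treated i.i.d.\ triangular arrays. Resolvent equations with an infinitely divisible diagonal term go back to Girko's canonical equations for symmetric and Gram matrices with independent entries \cite{Gir}. The role of Lindeberg's condition as a necessary condition for the classical laws is also due to Girko. Sparse anti-commutators without scaling matrices are discussed by the methods of statistical mechanics in \cite{PC}.

The closest results that allow non-diagonal deterministic factors are combinatorial. Male \cite{Male} proved joint convergence of heavy Wigner matrices and matrices that converge in the sense of traffics, and showed that the limit depends on more than the joint moments of the latter. Au, C\'ebron, Dahlqvist, Gabriel and Male \cite{ACDGM} proved asymptotic freeness over the diagonal for independent permutation invariant families, possibly with bounded entrywise weights; see \cite{Imb} for rates. The resulting subordination equations take the diagonal-valued transforms of the random matrices themselves as input.

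Our main contribution, Theorem \ref{main}, removes four hypotheses of \cite[Theorem 4.1]{HP} together: the moment condition, commutativity, the bound on spectral moments, and independence of the two samples. In their place we assume tight population spectra and the truncated conditions $\mathbf C_2$ below. The innovations need not be identically distributed. The approximating law is determined by a closed system whose only inputs are the scaling matrices and the L\'evy--Khintchine characteristics of the innovations. This system has exactly one solution for every spectral parameter and every input (Theorem \ref{exist}). In general it is an equation for the law of a random matrix, and we obtain no rate of convergence.

We then work out two cases in which the unknowns become finite-dimensional. Under Lindeberg's condition we obtain the LSD of \cite{HP} without spectral moment bounds, and we prove their conjecture for moment-determinate limits. For independent standardized entries and identity scaling, Lindeberg's condition is also necessary. For i.i.d.\ entries with tail index $\alpha<2$ we obtain a deformation of the equations of \cite{HP}, valid for non-diagonal and non-commuting $\Sigma_k$, and the exact tail of the corresponding law.

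The proof replaces the observations one at a time, as in Lindeberg's method \cite{Cha}. Each observation is replaced by a Poisson sum of non-Hermitian terms carrying independent cavity fields, an idea related to the interpolation of Franz and Leone \cite{FL} for diluted spin glasses. The replacement errors satisfy a closed Gronwall inequality, so no stability analysis of the system is needed. Uniqueness follows by applying the same comparison to enlarged models. Such enlargements are a known way to approximate free models; see \cite{BBvH}.

Section \ref{sec:model} fixes the model and Section \ref{sec:char} introduces the system. Section \ref{sec:main} contains the main theorem and the steps of its proof. Sections \ref{sec:fin} and \ref{sec:stable} treat the two special cases, and Section \ref{sec:anti} the anti-commutator. The detailed proofs are in the appendices.

\section{Model and preliminaries}\label{sec:model}

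\textbf{Notations:} $\CC_L$ and $\CC_R$ are the open left and right half-planes. The spectral parameter is $z\in\CC_L$, and we always write $u=-z$ and $\eta=\Re u>0$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For vectors and matrices with two columns, $|\cdot|$ is the Euclidean norm. A square matrix $B$ is \emph{accretive} if $\Re B=(B+B^*)/2\succeq0$, and then $Q_B=(uI+B)^{-1}$. The empirical spectral distribution (ESD) of $S$ is $F^S$. For a law $F$ on $\ii\mathbb R$ we put $s_F(z)=\int(y-z)^{-1}F(dy)$. The L\'evy distance $L$ and the Kolmogorov distance $\|\cdot\|_\infty$ are carried over from $\mathbb R$ by rotation. We use the standard bounds (see \cite[Theorem A.43]{BS} for the first)
\begin{equation}\label{rank}
\|F^S-F^{S'}\|_\infty\le p^{-1}\rank(S-S'),\qquad |s_F(z)-s_{F'}(z)|\le\pi\eta^{-1}\|F-F'\|_\infty .
\end{equation}

\begin{definition}
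Let $A_1,A_2\in\CC^{p\times q}$ be nonrandom and let $W_k=(w^{(k)}_{ij})\in\CC^{q\times n}$ be random. All of these may depend on $n$. Put
\[
\Sigma_k=A_kA_k^*,\quad X_k=A_kW_k,\quad S_n=X_1X_2^*-X_2X_1^*,\quad s_n=s_{F^{S_n}},\quad c_n=p/n .
\]
The \emph{innovation pairs} are $w_{ij}=(w_{ij}^{(1)},w_{ij}^{(2)})^T$.
\end{definition}

The normalization is absorbed in $W_k$. The model of \cite{HP} has $A_k=\Sigma_k^{1/2}$ and $W_k=n^{-1/2}Z_k$. Random $A_k$ independent of $(W_1,W_2)$ are covered by conditioning. Define linear maps $V_i:\CC^2\to\CC^{p\times2}$ by $V_iw=[w^{(1)}A_1e_i:w^{(2)}A_2e_i]$. Then
\begin{equation}\label{sumform}
S_n=\sum_{j=1}^nY_jJY_j^*,\qquad Y_j=\sum_{i=1}^qV_iw_{ij},\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\end{equation}

\begin{definition}
Let $\DD_d=\{Q\in\CC^{d\times d}:\eta Q^*Q\preceq\Re Q\}$ and $\DD=\DD_2$. For a $2\times2$ matrix $b$, let $G(b)=(b-J)^{-1}$ whenever the inverse exists.
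\end{definition}

The set $\DD_d$ is the operator norm ball with center $I/(2\eta)$ and radius $1/(2\eta)$. It is convex and contains $0$, so $T\DD$ increases with $T\ge0$ and $T\DD+T'\DD=(T+T')\DD$. For $b=\diag(b_1,b_2)$, the diagonal entries of $G(b)$ are the functions used in \cite{HP}:
\[
\rho_1(b_1,b_2)=\frac{b_2}{1+b_1b_2},\qquad\rho_2(b_1,b_2)=\frac{b_1}{1+b_1b_2}.
\]

\begin{lemma}\label{basic}
Let $B$ be accretive, $\xi\in\CC^{p\times2}$ and $b\in T\DD$.
\begin{enumerate}
\item $Q_B\in\DD_p$, and $\xi^*Q\xi\in|\xi|^2\DD$ for every $Q\in\DD_p$.
\item $G(b)$ exists, is accretive, and $\|G(b)\|\le2+T/\eta$. Also $G(0)=J$.
\item With $Q=Q_B$,
\begin{equation}\label{wood}
Q_{B+\xi G(b)\xi^*}=Q-Q\xi\,G(b+\xi^*Q\xi)\,\xi^*Q .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\Re Q_B=Q_B^*\Re(uI+B)Q_B\succeq\eta Q_B^*Q_B$. If $|\xi|=1$ and $g=\xi^*Q\xi$, then $\eta g^*g\preceq\eta\xi^*Q^*Q\xi\preceq\Re g$. This proves (1). If $y=(b-J)v$, then $|bv|^2\le(T/\eta)\Re(v^*bv)=(T/\eta)\Re(v^*y)$. Hence $|v|=|Jv|\le|y|+(T|v||y|/\eta)^{1/2}$, which gives $|v|\le(2+T/\eta)|y|$. Inverses of accretive matrices are accretive, so (2) follows. Part (3) is Woodbury's identity.
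\end{proof}

\section{Characteristics and the fixed point system}\label{sec:char}

For $\xi\in\CC^d$, let $x_\xi$ be the $d\times d$ matrix $(\xi_r\overline{\xi_s})_{r,s}$. We identify $\CC^{p\times2}$ with $\CC^{2p}$ by stacking columns. Thus for $\xi\in\CC^{p\times2}$ the matrix $x_\xi$ is $2p\times2p$, and $\xi\xi^*$ is the sum of its two diagonal blocks.

\begin{definition}
A \emph{characteristic} on $\CC^d$ is a pair $\Lambda=(\sigma,\nu)$, where $\sigma\succeq0$ is a $d\times d$ matrix, $\nu$ is a measure on $\CC^d\setminus\{0\}$, and the \emph{size} $\tr\sigma+\int(|\xi|^2\wedge1)\,d\nu$ is finite. For a function $\varphi$ on positive semi-definite matrices with $\varphi(0)=0$, put
\[
\Lambda\langle\varphi\rangle=D\varphi(0)[\sigma]+\int\varphi(x_\xi)\,\nu(d\xi),\qquad
d(\Lambda,\Lambda')=\sup_\varphi|\Lambda\langle\varphi\rangle-\Lambda'\langle\varphi\rangle| .
\]
The supremum is over \emph{test functions}: $C^2$ functions with $\varphi(0)=0$ and $|\varphi|\le1$ whose first two differentials have norm at most one with respect to $\|\cdot\|_*$.
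\end{definition}

These are the Gaussian covariance and the L\'evy measure of an infinitely divisible vector. Characteristics are added and multiplied by positive numbers componentwise. The image under a linear map $V$ is $V\Lambda=(V\sigma V^*,\nu\circ V^{-1})$. Mass at the origin is always discarded.

The expressions $\xi^*Q\xi$ and $\xi G\xi^*$ are linear in $x_\xi$. We denote their linear extensions to $2p\times2p$ matrices $x$ by $x[Q]\in\CC^{2\times2}$ and $x\{G\}\in\CC^{p\times p}$.

\begin{definition}
Let $\Lambda$ be a characteristic on $\CC^{p\times2}$ and $(\xi_l)$ a Poisson process with intensity $\nu$. For a random $Q\in\DD_p$ and a random accretive $G\in\CC^{2\times2}$, define in law
\[
\Lambda[Q]=\E\,\sigma[Q]+\sum_l\xi_l^*Q_l\xi_l,\qquad
\Lambda\{G\}=\E\,\sigma\{G\}+\sum_l\xi_lG_l\xi_l^* ,
\]
where $Q_l$, $G_l$ are independent copies of $Q$, $G$, independent of $(\xi_l)$.
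\end{definition}

The first sum always converges, and it lies in $T\DD$ with $T=\tr\sigma+\sum_l|\xi_l|^2<\infty$. The second is defined, and accretive, provided that
\begin{equation}\label{integ}
\E\|\sigma\{G\}\|+\int\E\big(\|\xi G\xi^*\|\wedge1\big)\,\nu(d\xi)<\infty .
\end{equation}

\begin{definition}
Let $\bL=(\Lambda_1,\dots,\Lambda_n)$ be characteristics on $\CC^{p\times2}$. A random $\bar Q\in\DD_p$ is a \emph{solution} for $\bL$ at $z$ if
\begin{equation}\label{system}
G_j=\big(\Lambda_j[\bar Q]-J\big)^{-1},\qquad
\bar Q\overset{d}{=}\Big(-zI+\sum_{j=1}^n\Lambda_j\{G_j\}\Big)^{-1},
\end{equation}
where each $(\Lambda_j,G_j)$ satisfies \eqref{integ} and the $n$ summands are independent. It is a \emph{moment solution} if the equality in law is weakened to equality of moments. Here and below, the moments of a random matrix are the expectations of polynomials in its entries, with no complex conjugates.
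\end{definition}

\begin{theorem}\label{exist}
\textbf{Existence and uniqueness:} For all $p$, $n$, $\bL$ and $z\in\CC_L$, the system \eqref{system} has a solution, unique in law. The function $s_{\bL}(z)=p^{-1}\E\tr\bar Q$ is the Stieltjes transform of a probability distribution $F_{\bL}$ on $\ii\mathbb R$.
\end{theorem}

The proof is in Appendix \ref{app:amp}.

\section{Spectral approximation under an arbitrary pair of scaling matrices}\label{sec:main}

\begin{theorem}\label{main}
\textbf{Main Theorem:} Assume the following.
\begin{enumerate}
\item[$\mathbf C_1$:] $p/n\to c\in(0,\infty)$ and $q=O(n)$.
\item[$\mathbf C_2$:] For each $n$ the pairs $w_{ij}$ are independent, $\sup_{n,i,j}n\E(|w_{ij}|^2\wedge1)<\infty$, and
\[
\lim_{M\to\infty}\limsup_{n\to\infty}\frac1n\sum_{i,j}\PP(|w_{ij}|^2>M)=0,\qquad
\frac1n\sum_{i,j}\big|\E\,w_{ij}\mathbf 1_{\{|w_{ij}|\le1\}}\big|^2\to0 .
\]
\item[$\mathbf C_3$:] The sequences $F^{\Sigma_1}$ and $F^{\Sigma_2}$ are tight.
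\end{enumerate}
Let $\Pi_{ij}$ be the characteristic $\hat\Pi_{ij}=(0,n\Law(w_{ij}))$ on $\CC^2$. More generally, let $\Pi_{ij}$ be any characteristics of uniformly bounded size with
\begin{equation}\label{fit}
n^{-2}\sum_{i,j}d(\hat\Pi_{ij},\Pi_{ij})\to0 .
\end{equation}
Put $\Lambda_j=n^{-1}\sum_iV_i\Pi_{ij}$. Then the sequence $F_{\bL}$ is tight, and
\[
L(F^{S_n},F_{\bL})\longrightarrow0\quad\text{almost surely.}
\]
\end{theorem}

\begin{remark}
For $\Pi_{ij}=\hat\Pi_{ij}$, the second equation in \eqref{system} reads
\[
\bar Q\overset d=\Big(-zI+\sum_{k,l=1}^2A_kD_{kl}A_l^*\Big)^{-1},
\]
with diagonal matrices $D_{kl}$. The $2\times2$ matrices $((D_{kl})_{ii})_{k,l}$ are independent over $i$. The $i$th one is the sum over $j$ of a Poisson$(1)$ number of independent copies of $\diag(w_{ij})G_j\diag(w_{ij})^*$, with $G_j$ independent of $w_{ij}$.
\end{remark}

\begin{remark}\label{rem:C2}
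By Markov's inequality, $\mathbf C_2$ holds for independent centered pairs with $\E|w_{ij}|^2\le K/n$. For i.i.d.\ pairs and $q=p$, it holds after subtracting a constant as soon as $\sum_i|w_{i1}|^2$ is tight. Indeed, tightness makes $p\,\E(1-e^{-t|w_{11}|^2})$ uniformly small for small $t$, which gives the first two bounds. Subtracting the truncated mean, which is $O(n^{-1/2})$, leaves a truncated mean of order $1/n$ and changes $S_n$ by rank at most four.
\end{remark}

Theorem \ref{main} assumes no convergence of the inputs. The following are two settings in which an LSD exists.

\begin{corollary}\label{lsd}
In Theorem \ref{main}, let $A_k=\Sigma_k^{1/2}$ and let $\Pi_{ij}=\Pi$ not depend on $i,j,n$. Suppose that $\Sigma_1,\Sigma_2$ are diagonal with a weakly convergent joint ESD, or that they are the Toeplitz matrices of two fixed bounded nonnegative symbols. Then $F^{S_n}$ converges almost surely to the nonrandom law $\lim_nF_{\bL}$.
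\end{corollary}

\subsection{Sketch of the proof}

Coordinates play no role in the argument. In the rest of this section we therefore let
\begin{equation}\label{general}
S_n=\sum_{j=1}^nY_jJY_j^*,\qquad Y_j=\sum_a\xi_{aj},\qquad\hat\Lambda_j=\Big(0,\sum_a\Law(\xi_{aj})\Big),
\end{equation}
where the $\xi_{aj}\in\CC^{p\times2}$ are finitely many independent random matrices. We first compare $S_n$ with an arbitrary solution of the system, under boundedness assumptions. We then show that, for fixed $\bL$, every solution is a limit of resolvents of enlarged commutators. This gives uniqueness, and it lets us apply the rank inequality \eqref{rank} to $F_{\bL}$. The boundedness assumptions are then removed on both sides by perturbations of small rank.

\subsubsection{Assumptions}\label{ass}
There is a constant $K\ge1$ such that:
\begin{itemize}
\item[\textbf{A1}] $K^{-1}\le p/n\le K$. Each of the characteristics $(\sigma,\nu)=\hat\Lambda_j,\Lambda_j$ satisfies $\nu(|\xi|^2>K)=0$ and $\sigma+\int x_\xi\,d\nu\preceq(K/n)I$.
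\item[\textbf{A2}] $\iota_n:=\max_{a,j}\E|\xi_{aj}|^2\to0$ and $n^{-1}\sum_j\delta_j\to0$, where $\delta_j=d(\hat\Lambda_j,\Lambda_j)$.
\item[\textbf{A3}] $\E\xi_{aj}=0$.
\end{itemize}

\subsection{Comparison under Assumptions \ref{ass}}

\begin{definition}
Let $\mathcal F$ be the set of $C^2$ functions $f:\DD\to\CC$ whose first two real differentials have norm at most one. Let $\mathcal F_h$ consist of those that are holomorphic in the interior of $\DD$. A \emph{statistic} is a function of accretive matrices of the form
\[
\Phi(B)=\int f_\theta(\omega_\theta^*Q_B\omega_\theta)\,\mm(d\theta),\qquad
f_\theta\in\mathcal F,\quad\omega_\theta\in\CC^{p\times2},\quad|\omega_\theta|=1,\quad\int\omega_\theta\omega_\theta^*\,d\mm\preceq I_p ,
\]
where $\mm$ is a positive measure on some parameter space. It is \emph{holomorphic} if all $f_\theta\in\mathcal F_h$.
\end{definition}

For example, $\tr Q_B$ is a statistic: take $\omega_i=[e_i:0]$ and $f(g)=g_{11}$.

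\begin{theorem}\label{comp}
\textbf{Comparison:} Suppose that Assumptions \ref{ass} hold. Let $B^0$ be a sum of at most $Kn$ independent accretive random matrices of rank at most $K$, independent of everything else. Let $Q^\circ\in\DD_p$ be random, and put
\[
\bar B=B^0+\sum_j\Lambda_j\big\{G(\Lambda_j[Q^\circ])\big\}.
\]
If $Q_{\bar B}$ has the law of $Q^\circ$, then $n^{-1}|\E\Phi(B^0+S_n)-\E\Phi(\bar B)|\to0$ uniformly over all statistics $\Phi$. If $Q_{\bar B}$ only has the moments of $Q^\circ$, the same holds uniformly over holomorphic statistics.
\end{theorem}

The proof is in Appendix \ref{app:comp}.

\subsection{The enlarged model}

Fix $p$, $n$ and any $\bL$. Write $\sigma_j=\sum_ix_{v_{ji}}$ as a finite sum with $v_{ji}\in\CC^{p\times2}$, and choose measures $\nu_j^N\uparrow\nu_j$ of mass at most $N$. For $j\le n$ and $r,s\le N$, let $\xi_{jrs}$ have distribution $\nu_j^N/N$ and be zero with the remaining probability. Let $Y_{jr}\in\CC^{pN\times2}$ have $s$th block
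\[
\pm\xi_{jrs}+N^{-1/2}\sum_i\pm v_{ji} .
\]
All signs are symmetric and all variables are independent. Put $S^{[N]}=\sum_{j,r}Y_{jr}JY_{jr}^*$, and let $Q^{[N]}$ be the first diagonal $p\times p$ block of $(S^{[N]}-zI)^{-1}$.

\begin{theorem}\label{amp}
Let $\omega\in\CC^{p\times2}$ with $|\omega|=1$. If $\bar Q$ is a solution for $\bL$, then $\omega^*Q^{[N]}\omega\to\omega^*\bar Q\omega$ in law as $N\to\infty$. If $\bar Q$ is a moment solution, then the moments of $\omega^*Q^{[N]}\omega$ converge to those of $\omega^*\bar Q\omega$.
\end{theorem}

The proof is in Appendix \ref{app:amp}.

\subsection{Approximation under general conditions}

\begin{definition}
An \emph{$\epsilon$-trimming} of the array $(\xi_{aj})$ is obtained in two steps. First, each $\xi_{aj}$ is independently replaced by $0$, with a probability that may depend on its value, so that the expected number of replacements is at most $\epsilon n$. Second, all summands are mapped by $[\xi_1:\xi_2]\mapsto[P_1\xi_1:P_2\xi_2]$, where $P_1,P_2$ are nonrandom orthogonal projections of total corank at most $\epsilon n$. An $\epsilon$-trimming of $\bL$ removes total mass at most $\epsilon n$ from $\nu_1,\dots,\nu_n$ and then takes images under such a map.
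\end{definition}

\begin{theorem}\label{gen}
Let $S_n$ be as in \eqref{general}, with $p/n\to c\in(0,\infty)$. Suppose that for every $\epsilon>0$ there are, for large $n$, $\epsilon$-trimmings $(\xi'_{aj})$ and $\bL'$ that satisfy \textup{\textbf{A1}} with some $K=K(\epsilon)$, \textup{\textbf{A2}}, and
\begin{equation}\label{means}
\frac1n\sum_j\Big(\Big|\sum_a\E\xi'_{aj}\Big|^2+\sum_a|\E\xi'_{aj}|^2\Big)\to0 .
\end{equation}
Then the sequence $F_{\bL}$ is tight and $L(F^{S_n},F_{\bL})\to0$ almost surely.
\end{theorem}

Appendix \ref{app:gen} proves this theorem and deduces Theorem \ref{main} and Corollary \ref{lsd}.

\section{Special case: innovations with finite variance}\label{sec:fin}

In this section $w_{ij}=n^{-1/2}z_{ij}$, where the $z_{ij}\in\CC^2$ are independent and centered, with a fixed covariance matrix $\E z_{ij}z_{ij}^*=(R_{kl})$. Their laws may depend on $i,j,n$. Lindeberg's condition is
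\begin{equation}\label{lind}
n^{-2}\sum_{i,j}\E|z_{ij}|^2\mathbf 1_{\{|z_{ij}|>\epsilon\sqrt n\}}\to0\qquad\text{for every }\epsilon>0 .
\end{equation}

\begin{theorem}\label{finite}
Assume $\mathbf C_1$, $\mathbf C_3$ and \eqref{lind}, and put $\Sigma_{kl}=R_{kl}A_kA_l^*$.
\begin{enumerate}
\item The conclusion of Theorem \ref{main} holds with $s_{\bL}(z)=p^{-1}\tr\bar Q$, where $\bar Q$ is the unique nonrandom matrix in $\DD_p$ with
\begin{equation}\label{det}
\bar Q=\Big(-zI+\sum_{k,l}G(b)_{kl}\Sigma_{kl}\Big)^{-1},\qquad b_{kl}=n^{-1}\tr(\Sigma_{lk}\bar Q).
\end{equation}
\item Let $(R_{kl})=I_2$. Suppose that $F^{t_1\Sigma_1+t_2\Sigma_2}$ converges weakly to a probability distribution $H_t$ for each $t\in[0,\infty)^2$, with $H_{(1,0)},H_{(0,1)}\ne\delta_0$. Then $F^{S_n}$ converges almost surely to a law $F$ that depends only on $c$ and $(H_t)$.
\item In (2), suppose that there is a law $H$ on $[0,\infty)^2$ under which $t^T\lambda$ has law $H_t$ for every $t$. Then for each $z\in\CC_L$ the second equation in
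\begin{equation}\label{HPeq}
s_F(z)=\int\frac{dH(\lambda)}{-z+\lambda^T\rho(ch)},\qquad h=\int\frac{\lambda\,dH(\lambda)}{-z+\lambda^T\rho(ch)}
\end{equation}
has exactly one solution $h\in\CC_R^2$, and the first equation holds.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{nec}
\textbf{Necessity:} Let $A_1=A_2=I_p$, let $p/n\to c\in(0,\infty)$, and let all $z_{ij}^{(k)}$ be independent with mean zero and variance one. If $F^{S_n}$ converges in probability to the law \eqref{HPeq} with $H=\delta_{(1,1)}$, then \eqref{lind} holds.
\end{theorem}

Both proofs are in Appendix \ref{app:fin}.

\begin{remark}
Part (3) contains the convergence and uniqueness statements of \cite[Theorem 4.1]{HP}, with no moment condition on $H$. Conjecture 8.2 of \cite{HP} asserts \eqref{HPeq} when all mixed tracial moments of $(\Sigma_1,\Sigma_2)$ converge to the corresponding moments of $H$. In that case the moments of $F^{t_1\Sigma_1+t_2\Sigma_2}$ converge to those of $t^T\lambda$. So part (3) proves this assertion whenever the laws of the $t^T\lambda$ are determined by their moments and neither marginal of $H$ is $\delta_0$.
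\end{remark}

\begin{remark}
Simulations in \cite[Section 8]{HP} suggest that \eqref{HPeq} might persist when $H$ is uniform on $\{1,2\}^2$ and the $\Sigma_k$ have independent Haar eigenbases. The two limits are in fact different. The rotated matrices are asymptotically free, so part (2) applies. Their mixed moments up to order four agree with those of $H$, except that the alternating moment of order four is smaller by the product of the variances, $1/16$. Put $h_k=p^{-1}\tr\Sigma_k\bar Q$ and expand \eqref{det} as $u\to\infty$. In the limit $n\to\infty$ we have $h_k\sim3/(2u)$ and $\rho_k(ch)\sim3c/(2u)$, and each $h_k$ exceeds its commuting counterpart by $\frac1{16}(3c/2)^3u^{-7}+O(u^{-9})$. Since $1-us_F(-u)=2ch_1h_2/(1+c^2h_1h_2)$, the eighth moment of the LSD is smaller by $81c^4/64$.
\end{remark}

\section{Special case: innovations with tail index below two}\label{sec:stable}

Let $W_k=a_n^{-1}Z_k$, where all entries of the $p\times n$ matrices $Z_1,Z_2$ are i.i.d.\ with a fixed law. Suppose that $\PP(|z_{11}^{(1)}|>t)$ is regularly varying with index $-\alpha$, where $0<\alpha<2$. Put $\beta=\alpha/2$ and choose $a_n$ with $n\PP(|z_{11}^{(1)}|>a_n)\to1/\Gamma(1-\beta)$. No symmetry or centering is assumed.

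Let $\zeta_1,\zeta_2$ and the diagonal entries of two diagonal $p\times p$ matrices $D_1,D_2$ be i.i.d.\ positive stable variables with Laplace transform $e^{-t^\beta}$. Powers are principal.

\begin{theorem}\label{stable}
Assume $\mathbf C_1$ and $\mathbf C_3$, with $A_k=\Sigma_k^{1/2}\ne0$. For every $n$ and $z\in\CC_L$ there is exactly one $h\in\CC_R^2$ such that
\begin{equation}\label{stab}
\begin{gathered}
r_k=\Big(\E\,\rho_k\big(c_n^{1/\beta}h_1\zeta_1,c_n^{1/\beta}h_2\zeta_2\big)^\beta\Big)^{1/\beta},\qquad
\tilde Q=\big(-zI+r_1A_1D_1A_1+r_2A_2D_2A_2\big)^{-1},\\
h_k=\Big(\frac1p\sum_{i=1}^p\E\big[(A_k\tilde QA_k)_{ii}^{\,\beta}\big]\Big)^{1/\beta},\qquad k=1,2 .
\end{gathered}
\end{equation}
The function $p^{-1}\E\tr\tilde Q$ is the Stieltjes transform of a law $F_{\alpha,n}$, and $L(F^{S_n},F_{\alpha,n})\to0$ almost surely. For fixed $n$, as $x\to\infty$,
\begin{equation}\label{tail}
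F_{\alpha,n}(\{|y|>x\})\sim\frac{2\alpha\,c_n\,m_1m_2}{\Gamma(1-\beta)^2}\,\frac{\log x}{x^\alpha},\qquad m_k=\frac1p\sum_{i=1}^p(\Sigma_k)_{ii}^{\,\beta}.
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:stable}. Setting $\beta=1$ makes the stable variables equal to one, and \eqref{stab} becomes \eqref{det} with $(R_{kl})=I_2$.

\begin{remark}
For $\alpha<2$, the joint spectrum does not determine the LSD even when the $\Sigma_k$ commute. Take $p=n=2N$ and $\Sigma_1=\Sigma_2=I_N\otimes P$, where $P$ is the projection of $\CC^2$ onto $(1,0)^T$ or onto $(1,1)^T$. In each case $F_{\alpha,n}$ does not depend on $N$ (see the start of Appendix \ref{app:amp}), so it is the LSD. The joint spectra agree, but $m_k=1/2$ in the first case and $m_k=2^{-\beta}$ in the second. This is an explicit instance of the phenomenon found in \cite{Male}.
\end{remark}

\section{The anti-commutator matrix}\label{sec:anti}

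\begin{corollary}
Assume $\mathbf C_1$--$\mathbf C_3$ and let $S_n^+=X_1X_2^*+X_2X_1^*$. Form $\bL$ as in Theorem \ref{main}, with $\ii A_2$ in place of $A_2$. Then $L(F^{-\ii S_n^+},F_{\bL})\to0$ almost surely.
\end{corollary}

\begin{proof}
As observed in \cite[Section 7]{HP}, $-\ii S_n^+$ is the commutator of $X_1$ and $\ii X_2$. The substitution leaves $\Sigma_2$ unchanged.
\end{proof}

\appendix

\section{Proof of Theorem \ref{comp}}\label{app:comp}

In this appendix, constants $C$ and $O(\cdot)$ terms depend only on $K$ and $z$.

\subsection{A few basic estimates}

By Whitney's theorem \cite{Whi}, $C^2$ functions on a convex body have a bounded linear extension to $C^2$ functions on the whole space. We thus regard each $f\in\mathcal F$ as defined on $\CC^{2\times2}$, with first two differentials bounded by $C$. Taylor's formula gives
\begin{align}
|f(g-y-y')-f(g-y)+Df(g)[y']|&\le C|y'|(|y|+|y'|),\label{t1}\\
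\Big|f\Big(g-\sum_ay_a\Big)-f(g)-\sum_a\big(f(g-y_a)-f(g)\big)\Big|&\le C\sum_{a\ne a'}|y_a||y_{a'}|,\label{t2}\\
|f(g'-y')-f(g')-f(g-y)+f(g)|&\le C(|y-y'|+|y||g-g'|).\label{t3}
\end{align}

Fix a statistic $\Phi$. The mass of $\mm$ is at most $p$. For every $p\times p$ matrix $M$,
\begin{equation}\label{bessel}
\int|\omega_\theta^*M\omega_\theta|\,d\mm\le\|M\|_* .
\end{equation}
For rank one this is the Cauchy--Schwarz inequality, and the singular value decomposition gives the general case. With the resolvent identity, it follows on accretive matrices that
\begin{equation}\label{der}
\begin{gathered}
|D\Phi[M]|\le C\|M\|_*,\qquad|D^2\Phi[M,M']|\le C\|M\|_*\|M'\|_*,\\
|\Phi(B)-\Phi(B')|\le C\min\{\|B-B'\|_*,\rank(B-B')\}.
\end{gathered}
\end{equation}
The constants in \eqref{der} depend only on $\eta$.

Fix $j$ and drop it from $\xi_{aj}$, $Y_j$, $\Lambda_j$ and $\hat\Lambda_j$. Write $\sigma=\sum_ix_{v_i}$ with $v_i\neq0$. Let $\kappa=\kappa_j$ be the image of $|\xi|^2\nu(d\xi)$ under $\xi\mapsto(t,\omega)=(|\xi|^2,\xi/|\xi|)$, plus masses $|v_i|^2$ at the points $(0,v_i/|v_i|)$. By \textbf{A1}, $\kappa$ has mass at most $2K^2$, is carried by $t\le K$, and
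\begin{equation}\label{polar}
\Lambda\langle\varphi\rangle=\int\frac{\varphi(tx_\omega)}t\,d\kappa,\qquad
\int\omega\omega^*d\kappa\preceq\frac{2K}nI,\qquad\sum_a\E\xi_a\xi_a^*\preceq\frac{2K}nI .
\end{equation}
At $t=0$ the quotient is understood as a limit.

The variable $\sum_a|\xi_a|^2$ and its Poisson analogue have independent increments bounded by $K$ and have bounded means. They therefore have bounded exponential moments. By the Marcinkiewicz--Zygmund inequality in Hilbert space, every moment of $|Y|$ is bounded as well.

Suppose that $\varphi(0)=0$ and that the first two differentials of $\varphi$ are bounded by $a$ on $\{\tr x\le K+1\}$. Multiplying by a smooth cutoff in $\tr x$ shows that
\begin{equation}\label{swap}
|\hat\Lambda\langle\varphi\rangle-\Lambda\langle\varphi\rangle|\le Ca\,\delta_j .
\end{equation}

In the next three lemmas, $B$ is a nonrandom accretive matrix and $Q=Q_B$. Put
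\[
\varphi_{b}(x)=\Phi\big(B+x\{G(b)\}\big)-\Phi(B),\qquad\psi_B(b)=\Lambda\langle\varphi_b\rangle,\qquad
\hat b=\sum_a\xi_a^*Q\xi_a,\qquad b^\circ=\Lambda[Q^\circ].
\]
By \eqref{der} and Lemma \ref{basic}, $\psi_B$ and its first two differentials are bounded by $C(1+T)^C$ on $T\DD$. If $\Phi$ is holomorphic, the chain rule shows that $D\psi_B$ is complex linear. Every moment of $\|G(b^\circ)\|$ is bounded. Hence \eqref{integ} holds, and $\|\Lambda\{G(b^\circ)\}\|_*$ has a bounded second moment.

\subsection{Replacing one observation}

\begin{lemma}\label{L1}
$\E\Phi(B+YJY^*)-\Phi(B)=\E\psi_B(\hat b)+O(n^{-1/2}+\iota_n+\delta_j)$.
\end{lemma}

\begin{proof}
Let $R=1+|Y|^2+\sum_a|\xi_a|^2$ and $\hat G=G(\hat b)$, so that $\|\hat G\|\le CR$.

\textbf{Step 1.} For nonrandom $M$ put $\Omega(M)=\sum_{a\ne a'}\xi_a^*M\xi_{a'}$. By \textbf{A3}, two terms are orthogonal in $L^2$ unless they have the same set $\{a,a'\}$. So \eqref{polar} gives
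\begin{equation}\label{off}
\E|\Omega(M)|^2\le2\sum_{a\ne a'}\E|\xi_a^*M\xi_{a'}|^2\le Cn^{-2}\|M\|_F^2 .
\end{equation}
By \eqref{wood} with $b=0$, the resolvent of $B+YJY^*$ is $Q-QYG(Y^*QY)Y^*Q$, and $Y^*QY=\hat b+\Omega(Q)$. Replacing $G(Y^*QY)$ by $\hat G$ changes this matrix by at most $CR^3|\Omega(Q)|$ in nuclear norm. By \eqref{bessel} and \eqref{off}, the expected effect on the integral defining $\Phi$ is $O(n^{-1/2})$.

\textbf{Step 2.} Put $g_\theta=\omega_\theta^*Q\omega_\theta$ and write
\[
\omega_\theta^*QY\hat GY^*Q\omega_\theta=y_\theta+o_\theta,\qquad
y_\theta=\sum_ay_{\theta a},\qquad y_{\theta a}=\omega_\theta^*Q\xi_a\hat G\xi_a^*Q\omega_\theta .
\]
For a $2\times2$ matrix $e$ we have $\tr(e\,o_\theta)=\tr\big(\hat G\,\Omega(Q\omega_\theta e\omega_\theta^*Q)\big)$. The differential $Df_\theta(g_\theta)[o]$ has the form $\tr(e_\theta o)+\overline{\tr(e'_\theta o)}$ with nonrandom bounded $e_\theta,e'_\theta$. The matrix $\int\omega_\theta e_\theta\omega_\theta^*d\mm$ has operator norm at most $C$, hence Frobenius norm at most $C\sqrt n$, and likewise for $e'_\theta$. Thus \eqref{off} gives
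\[
\E\Big|\int Df_\theta(g_\theta)[o_\theta]\,d\mm\Big|=O(n^{-1/2}).
\]
Taking matrix units for $e$ gives $\int|o_\theta|^2d\mm\le R^2Z$ for a variable $Z$ with $\E Z\le Cp/n^2$. Both the supremum and the $\mm$-integral of $|y_\theta|+|o_\theta|$ are at most $CR^2$, by \eqref{bessel}. By Cauchy--Schwarz, $\E\int|o_\theta|(|y_\theta|+|o_\theta|)d\mm=O(n^{-1/2})$. So \eqref{t1} lets us delete $o_\theta$ at expected cost $O(n^{-1/2})$.

\textbf{Step 3.} For $a\ne a'$, we bound $\|\hat G\|$ by $C(1+\sum_{a''\ne a,a'}|\xi_{a''}|^2)$, which is independent of $\xi_a$ and $\xi_{a'}$. By \eqref{polar},
\[
\sum_{a\ne a'}\E|y_{\theta a}||y_{\theta a'}|\le C\Big(\sum_a\E|\omega_\theta^*Q\xi_a|\,|\xi_a^*Q\omega_\theta|\Big)^2\le Cn^{-2}.
\]
By \eqref{t2}, the left side in the lemma therefore equals
\[
\sum_a\E\int\big(f_\theta(g_\theta-y_{\theta a})-f_\theta(g_\theta)\big)d\mm+O(n^{-1/2}).
\]

\textbf{Step 4.} Let $\hat b_a=\hat b-\xi_a^*Q\xi_a$, which is independent of $\xi_a$. By \eqref{wood} with $b=\hat b_a$, the last integral is exactly $\varphi_{\hat b_a}(x_{\xi_a})$. Adding to $\hat b_a$ an independent copy of $\xi_a^*Q\xi_a$ changes its expectation by at most $C(\E|\xi_a|^2)^2$, by \eqref{der}. So the sum is $\E\hat\Lambda\langle\varphi_{\hat b}\rangle+O(\iota_n)$. Now apply \eqref{swap} with $a=CR^2$.
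\end{proof}

\begin{lemma}\label{L2}
$\E\Phi\big(B+\Lambda\{G(b^\circ)\}\big)-\Phi(B)=\E\psi_B(b^\circ)+O(n^{-1/2})$.
\end{lemma}

\begin{proof}
The matrices $B_r=B+(r\Lambda)\{G(b^\circ)\}$, $0\le r\le1$, can be realized as a L\'evy process of finite variation. The formula for its generator shows that the left side equals $\int_0^1\E\psi_{B_r}(b^\circ)\,dr$, with $b^\circ$ independent of $B_r$. Since $\E\|Q_{B_r}-Q\|_*\le C$, it suffices to prove that
\begin{equation}\label{psilip}
|\psi_{B'}(b)-\psi_B(b)|\le Cn^{-1/2}(1+T)^2\|Q'-Q\|_*\qquad(b\in T\DD,\ Q'=Q_{B'}).
\end{equation}
By \eqref{wood}, the resolvent of $B+t\omega G(b)\omega^*$ is $Q-t\Xi$, where $\Xi=Q\omega\,G(b+t\omega^*Q\omega)\,\omega^*Q$. Define $\Xi'$ in the same way from $Q'$. By \eqref{t3}, \eqref{bessel} and \eqref{polar}, the left side of \eqref{psilip} is at most
\[
C\int\|\Xi-\Xi'\|_*\,d\kappa+C\iint|\omega_\theta^*(Q-Q')\omega_\theta|\,|\omega_\theta^*\Xi\,\omega_\theta|\,d\kappa\,d\mm .
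\]
We have $\|\Xi-\Xi'\|_*\le C(1+T)^2\big(|(Q-Q')\omega|+|(Q-Q')^*\omega|\big)$. By Cauchy--Schwarz and \eqref{polar}, the first term is at most $Cn^{-1/2}(1+T)^2\|Q-Q'\|_F$. In the same way $\int|\omega_\theta^*\Xi\,\omega_\theta|d\kappa\le C(1+T)/n$ for each $\theta$. So the second term is at most $Cn^{-1}(1+T)\|Q-Q'\|_*$.
\end{proof}

Let $\mathcal G$ be the set of $1$-Lipschitz functions $\phi$ on $[0,K]\times\DD$ with $|\phi|\le1$ and $\phi(t,\cdot)\in\mathcal F$ for all $t$. For the second assertion of Theorem \ref{comp}, use $\mathcal F_h$ here and consider only holomorphic statistics. Put
\[
\mathcal R_j(B)=\sup_{\phi\in\mathcal G}\Big|\int\phi(t,\omega^*Q_B\omega)\,d\kappa_j-\E\int\phi(t,\omega^*Q^\circ\omega)\,d\kappa_j\Big| .
\]

\begin{lemma}\label{L3}
$|\E\psi_B(\hat b)-\E\psi_B(b^\circ)|\le C(\mathcal R_j(B)+\iota_n+\delta_j)$.
\end{lemma}

\begin{proof}
With independent Bernoulli$(r)$ variables $\chi_a$, and all terms independent, put
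\[
U_r=\sum_a\chi_a\xi_a^*Q\xi_a+((1-r)\Lambda)[Q^\circ],\qquad\Psi_r(y)=\E\psi_B(U_r+y)-\E\psi_B(U_r).
\]
Then $U_1=\hat b$ and $U_0=b^\circ$ in law. The first two differentials of $\Psi_r$ are bounded by $C$ on $(K+1)\DD$. Let $U_{r,a}$ be $U_r$ without its $a$th term. Differentiating the Bernoulli weights and using the generator formula again, we get
\[
\frac d{dr}\E\psi_B(U_r)=\sum_a\E\big[\psi_B(U_{r,a}+\xi_a^*Q\xi_a)-\psi_B(U_{r,a})\big]-\E\,\Lambda\langle x\mapsto\Psi_r(x[Q^\circ])\rangle .
\]
Replacing $U_{r,a}$ by a copy of $U_r$ independent of $\xi_a$ costs at most $C(\E|\xi_a|^2)^2$. With \eqref{swap}, the sum over $a$ is therefore $\Lambda\langle x\mapsto\Psi_r(x[Q])\rangle+O(\iota_n+\delta_j)$. By \eqref{polar}, the two $\Lambda$-terms are the two integrals in the definition of $\mathcal R_j(B)$ for
\[
\phi(t,g)=\frac{\Psi_r(tg)}t=\int_0^1D\Psi_r(stg)[g]\,ds .
\]
This function is bounded and Lipschitz, and its differentials in $g$ are $D\Psi_r(tg)$ and $tD^2\Psi_r(tg)$. It is holomorphic in $g$ if $\Phi$ is holomorphic. Hence $\phi\in C\mathcal G$, and we integrate over $r$.
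\end{proof}

\subsection{The Gronwall argument}

Let $\Delta_j=Y_jJY_j^*$ and $\bar\Delta_j=\Lambda_j\{G(\Lambda_j[Q^\circ])\}$, all independent. Put
\[
B_j=B^0+\sum_{l\le j}\Delta_l+\sum_{l>j}\bar\Delta_l,\qquad B_j^-=B_j-\Delta_j=B_{j-1}-\bar\Delta_j,\qquad
\varepsilon_j=\frac1n\sup_\Phi|\E\Phi(B_j)-\E\Phi(B_0)| .
\]
Here $B_0=\bar B$ and $B_n=B^0+S_n$. Apply Lemmas \ref{L1}--\ref{L3} conditionally on $B_j^-$:
\begin{equation}\label{gron}
\varepsilon_j\le\varepsilon_{j-1}+\frac Cn\big(n^{-1/2}+\iota_n+\delta_j+\E\mathcal R_j(B_j^-)\big).
\end{equation}

Fix $\phi\in\mathcal G$. By \eqref{polar}, $\Phi_\phi(B)=\frac n{2K}\int\phi(t,\omega^*Q_B\omega)\,d\kappa_j$ is itself a statistic. By hypothesis, $Q^\circ$ may be replaced by $Q_{B_0}$ in $\mathcal R_j$. In the holomorphic case this uses that functions in $\mathcal F_h$ are uniform limits of polynomials on $\DD$, as one sees by dilating about the center of the ball. By \eqref{der},
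\[
|\E\Phi_\phi(B_j^-)-\E\Phi_\phi(B_0)|\le n\varepsilon_{j-1}+C .
\]
The matrix $B_j^-$ has $O(n)$ independent summands. Each has bounded rank or has nuclear norm bounded in $L^2$. So \eqref{der} and the Efron--Stein inequality give $\operatorname{Var}\Phi_\phi(B_j^-)\le Cn$.

By the Arzel\`a--Ascoli theorem, for each $\gamma>0$ the set $\mathcal G$ contains a uniform $\gamma$-net whose cardinality $N_\gamma$ does not depend on $n$. Hence
\[
\E\mathcal R_j(B_j^-)\le C\big(\varepsilon_{j-1}+\gamma+N_\gamma n^{-1/2}\big).
\]
Insert this in \eqref{gron} and iterate from $\varepsilon_0=0$. We obtain $\varepsilon_n\le C(\gamma+N_\gamma n^{-1/2}+\iota_n+n^{-1}\sum_j\delta_j)$. Let $n\to\infty$ and then $\gamma\to0$. \qed

\section{Proofs of Theorems \ref{amp} and \ref{exist}}\label{app:amp}

Here $p$, $n$ and $\bL$ are fixed. Let $E_s$ embed $\CC^{p\times2}$ as the $s$th block of $\CC^{pN\times2}$, and put $\Lambda_j^{[N]}=N^{-1}\sum_sE_s\Lambda_j$. If $Q^\oplus$ is block diagonal with $N$ independent copies of $\bar Q$, then $\Lambda_j^{[N]}[Q^\oplus]\overset d=\Lambda_j[\bar Q]$. A sum of $N'$ independent copies of $\Lambda_j^{[N]}\{G\}$ is block diagonal, with independent blocks distributed as $((N'/N)\Lambda_j)\{G\}$. In particular, if $\bar Q$ is a solution for $\bL$, then $Q^\oplus$ is a solution for the family with $N$ copies of each $\Lambda_j^{[N]}$.

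Let $\Lambda_j^M=(\sigma_j,\nu_j|_{\{|\xi|^2\le M\}})$. Deleting the $\xi_{jrs}$ with $|\xi_{jrs}|^2>M$ turns $S^{[N]}$ into an enlarged matrix $S^{[N],M}$ for $\bL^M$. Altering one $Y_{jr}$ is a perturbation of rank at most four, and $\|YJY^*\|_*\le|Y|^2$. Therefore
\begin{equation}\label{tight}
\begin{gathered}
\E\rank(S^{[N]}-S^{[N],M})\le4N\sum_j\nu_j(|\xi|^2>M),\\
\E\|S^{[N],M}\|_*\le N\sum_j\Big(\tr\sigma_j+\int_{|\xi|^2\le M}|\xi|^2d\nu_j\Big).
\end{gathered}
\end{equation}
The first bound also holds with $S^{[N],M'}$, $M'\ge M$, in place of $S^{[N]}$. So the expected ESDs of all the matrices $S^{[N]}$ and $S^{[N],M}$ form a tight family.

\subsection{Proof of Theorem \ref{amp}}

Fix $M$. Let $\gamma_j$ and $\gamma_j^M$ be the laws of $G_j=G(\Lambda_j[\bar Q])$ and $G_j^M=G(\Lambda_j^M[\bar Q])$. The Poisson process in $\Lambda_j[\bar Q]$ has no point with $|\xi|^2>M$ with probability $\pi_j=\exp(-\nu_j(|\xi|^2>M))$. On that event the conditional law of $G_j$ is $\gamma_j^M$. Thus $\pi_j\gamma_j^M\uparrow\gamma_j$ as $M\to\infty$. Put $\pi_j'=\lfloor\pi_jN\rfloor/N$. By superposition of Poisson processes,
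\[
\sum_j\Lambda_j\{G_j\}\overset d=\sum_j(\pi'_j\Lambda_j^M)\{G_j^M\}+B^1,
\]
with $B^1$ independent of the other terms and accretive. Explicitly, $B^1$ is the sum over $j$ of $\int\sigma_j\{G\}\,d(\gamma_j-\pi_j'\gamma_j^M)$ and of the matrices $\xi G\xi^*$, where $(\xi,G)$ runs over a Poisson process with intensity $\nu_j\otimes\gamma_j-\pi'_j\,\nu_j|_{\{|\xi|^2\le M\}}\otimes\gamma_j^M$. By \eqref{integ} and dominated convergence,
\begin{equation}\label{small}
\lim_{M\to\infty}\limsup_{N\to\infty}\E(\|B^1\|\wedge1)=0 .
\end{equation}

Let $B^0$ be block diagonal with $N$ independent copies of $B^1$. Let $S'$ be $S^{[N],M}$ with the observations $Y_{jr}$, $r>\pi_j'N$, set to zero. Give the retained observations the characteristics $(\Lambda_j^M)^{[N]}$, and give the others the zero characteristic. As $N\to\infty$, Assumptions \ref{ass} hold in dimensions $(pN,nN)$, with $K$ depending on $M$ and $\bL$. Indeed, each summand has second moment $O(1/N)$, and the distances are at most $\int_{|\xi|^2\le M}|\xi|^2\,d(\nu_j-\nu_j^N)\to0$.

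Take $Q^\circ=Q^\oplus$ in Theorem \ref{comp}. Then $\bar B$ is block diagonal with independent copies of $\sum_j\Lambda_j\{G_j\}$. So $Q_{\bar B}$ has the law of $Q^\circ$, or its moments in the case of a moment solution. Apply the theorem to $\Phi(B)=\sum_sf((E_s\omega)^*Q_B(E_s\omega))$, with $f\in\mathcal F$ or $f\in\mathcal F_h$ respectively. This gives
\[
N^{-1}\E\Phi(B^0+S')\to\E f(\omega^*\bar Q\omega).
\]
Now use \eqref{der}, removing the blocks of $B^0$ one at a time. With $C$ independent of $M$ and $N$,
\[
N^{-1}\E|\Phi(B^0+S')-\Phi(S^{[N]})|\le C\,\E(\|B^1\|\wedge1)+C\sum_j\big(1-\pi_j'+\nu_j(|\xi|^2>M)\big).
\]
By \eqref{small}, this vanishes as $N\to\infty$ and then $M\to\infty$. Finally, $N^{-1}\E\Phi(S^{[N]})=\E f(\omega^*Q^{[N]}\omega)$, because the blocks are exchangeable. \qed

\subsection{Proof of Theorem \ref{exist}}

We use Mecke's formula \cite[Theorem 4.1]{LP}: for a Poisson process $\mathcal P$ with intensity $\mu$ and $F\ge0$, one has $\E\sum_{y\in\mathcal P}F(y,\mathcal P)=\int\E F(y,\mathcal P+\delta_y)\,\mu(dy)$.

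\textbf{Uniqueness.} Theorem \ref{amp} determines the law of $\xi^*\bar Q\xi$ for every $\xi$. These laws determine the laws of the $G_j$, and hence that of $\bar Q$.

\textbf{Existence when all $\int|\xi|^2d\nu_j$ are finite.} By Lemma \ref{basic}, $\|G_j\|\le2+T_j/\eta$, where $T_j$ is integrable and does not depend on the input law. So \eqref{system} defines a self-map of the compact convex set of laws on $\DD_p$. This map is weakly continuous. Indeed, if the inputs are coupled to converge almost surely and the same Poisson points are used, then the $G_j$ converge in $L^1$, and so do the $\Lambda_j\{G_j\}$. The Schauder--Tychonoff theorem gives a fixed point.

\textbf{Existence in general.} Let $\bar Q^M$ be the solution for $\bL^M$, $M\ge1$, and now write $G_j^M=G(\Lambda_j^M[\bar Q^M])$. We need a bound on the small jumps that is uniform in $M$.

By \eqref{tight}, there is $R$ such that the spectral projection $P$ of $S^{[N],M}$ on $\{|y|>R\}$ satisfies $\E\tr P\le N/4$ for all $M$ and $N$. With probability at least $1/2$, the first diagonal block of $P$ then has norm at most $1/2$. The real part of the resolvent is at least $2c_0(I-P)$, where $2c_0=\eta/(|u|+R)^2$. Hence $\Re Q^{[N]}\succeq c_0I$ on that event. Theorem \ref{amp} and the portmanteau theorem give
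\[
\PP\big(\Re(\xi^*\bar Q^M\xi)\succeq c_0\,\xi^*\xi\big)\ge1/2\qquad\text{for all }\xi\text{ and }M .
\]
By thinning the Poisson process we can therefore arrange that
\[
\Re\,\Lambda_j^M[\bar Q^M]\succeq\frac{c_0}2R_j,\qquad R_j=\sum_iv_{ji}^*v_{ji}+\sum_l\xi_l^*\xi_l,
\]
where $(\xi_l)$ is Poisson with intensity $\frac12\nu_j|_{\{|\xi|\le1\}}$. The law of $R_j$ does not depend on $M$.

If $\Re b\succeq R'\succ0$, then $R'^{-1/2}(b-J)R'^{-1/2}$ has real part at least $I$, so $\|\xi G(b)\xi^*\|\le\|\xi R'^{-1}\xi^*\|$. Adding $\epsilon I$ to $R_j$ and letting $\epsilon\downarrow0$, we get
\[
\|\xi G_j^M\xi^*\|\le\frac2{c_0}\ell_j(\xi),\qquad\ell_j(\xi)=\lim_{\epsilon\downarrow0}\|\xi(R_j+\epsilon I)^{-1}\xi^*\|\in[0,\infty].
\]
Since $\ell_j(v_{ji})\le1$, the matrices $\sigma_j\{G_j^M\}$ are uniformly bounded. With $U=\xi(R_j+\epsilon I)^{-1}\xi^*$, we have
\[
\tr\xi(R_j+\xi^*\xi+\epsilon I)^{-1}\xi^*=\tr U(I+U)^{-1}\ge\tfrac12(\|U\|\wedge1).
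\]
Also $\sum_l\tr\xi_l(R_j+\epsilon I)^{-1}\xi_l^*\le2$. Mecke's formula and monotone convergence give $\int_{|\xi|\le1}\E(\ell_j(\xi)\wedge1)\,d\nu_j\le8$. Consequently
\begin{equation}\label{ui}
\lim_{\delta\downarrow0}\ \sup_M\int_{|\xi|\le\delta}\E\big(\|\xi G_j^M\xi^*\|\wedge1\big)\,d\nu_j=0 .
\end{equation}

Along a subsequence, $\bar Q^M$ converges in law to some $\bar Q\in\DD_p$. By the coupling above, $G_j^M\to G_j=G(\Lambda_j[\bar Q])$ in law. The bounded drift terms converge. By Fatou's lemma, \eqref{ui} also holds for $G_j$, and hence so does \eqref{integ}. The jumps with $|\xi|>\delta$ form a finite Poisson sum, which converges in law. The remaining jumps are uniformly small in probability by \eqref{ui}. Thus $\Lambda_j^M\{G_j^M\}\to\Lambda_j\{G_j\}$ in law, and $\bar Q$ is a solution.

\textbf{The law $F_{\bL}$.} By Theorem \ref{amp}, the Stieltjes transform of $\E F^{S^{[N]}}$ converges to $s_{\bL}(z)$ for every $z$. By tightness, $s_{\bL}$ is the transform of a probability distribution, and
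\begin{equation}\label{rep}
F_{\bL}=\lim_{N\to\infty}\E F^{S^{[N]}}\quad\text{weakly.}
\end{equation}
This completes the proof. \qed

\section{Proofs of Theorems \ref{gen} and \ref{main} and of Corollary \ref{lsd}}\label{app:gen}

\subsection{Proof of Theorem \ref{gen}}

Fix $\epsilon$ and let $S_n'$ be built from the trimmed array. Each deletion costs rank at most four, and the projections cost rank at most $2\epsilon n$. So $\E\|F^{S_n}-F^{S_n'}\|_\infty\le6\epsilon n/p$. The corresponding deletions and blockwise projections turn an enlarged matrix for $\bL$ into one for $\bL'$, at expected rank cost at most $6\epsilon nN$. By \eqref{rep},
\begin{equation}\label{trim}
\|F_{\bL}-F_{\bL'}\|_\infty\le6\epsilon n/p .
\end{equation}
By \eqref{tight}, \eqref{rep} and \textbf{A1}, $\int|y|\,dF_{\bL'}\le2K$. Since $\epsilon$ is arbitrary, the sequence $F_{\bL}$ is tight.

Next center the summands. Put $\mu_{aj}=\E\xi'_{aj}$, $\tilde\xi_{aj}=\xi'_{aj}-\mu_{aj}$ and $\mu_j=\sum_a\mu_{aj}$. Centering decreases $\E x_\xi$, so \textbf{A1} persists with $4K$ in place of $K$. The characteristic of the $j$th observation moves by at most
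\[
\sum_a\E\|x_{\tilde\xi_{aj}}-x_{\xi'_{aj}}\|_*\le\sum_a|\mu_{aj}|\,\E(|\tilde\xi_{aj}|+|\xi'_{aj}|)\le C\Big(\sum_a|\mu_{aj}|^2\Big)^{1/2}.
\]
By \eqref{means}, the centered array satisfies Assumptions \ref{ass} with $\bL'$. Its commutator $\tilde S_n$ satisfies $\E\|\tilde S_n-S_n'\|_*\le C\sum_j(|\mu_j|+|\mu_j|^2)=o(n)$. Apply Theorem \ref{comp} with $B^0=0$, the solution for $\bL'$, and $\Phi(B)=\tr Q_B$. It gives $\E s_{F^{S_n'}}(z)-s_{\bL'}(z)\to0$. By \eqref{rank} and \eqref{trim}, and since $\epsilon$ is arbitrary, $\E s_n(z)-s_{\bL}(z)\to0$.

Changing one $Y_j$ changes $s_n(z)$ by $O(1/n)$. McDiarmid's inequality and the Borel--Cantelli lemma give $s_n(z)-\E s_n(z)\to0$ almost surely. So, with probability one, $s_n-s_{\bL}\to0$ on a countable dense subset of $\CC_L$. On this event, along any subsequence on which $F_{\bL}$ converges weakly, $F^{S_n}$ has the same limit. Tightness completes the proof. \qed

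\subsection{Proof of Theorem \ref{main}}

We check the hypotheses of Theorem \ref{gen} for $\xi_{ij}=V_iw_{ij}$. Fix a smooth $\chi$ with $\mathbf 1_{[0,1]}\le\chi\le\mathbf 1_{[0,2]}$ on $[0,\infty)$, and let $M,\tau\ge1$. Let $w'_{ij}$ equal $w_{ij}$ with conditional probability $\chi(|w_{ij}|^2/M)$, and zero otherwise. Multiply the L\'evy measure of $\Pi_{ij}$ by the same factor. Let $P_k$ be the spectral projection of $\Sigma_k$ on $[0,\tau]$, and define $V_i'$ from $P_kA_k$.

The expected number of deletions is at most $\sum_{i,j}\PP(|w_{ij}|^2>M)$. Since $1-\chi(\tr x/M)$ is a bounded multiple of a test function, \eqref{fit} shows that the mass removed from $\bL$ exceeds this sum by at most $o(n)$. By $\mathbf C_2$ and $\mathbf C_3$, we obtain $\epsilon$-trimmings when $M$ and $\tau$ are large.

As maps into $\CC^{2p}$, the $V_i'$ satisfy $\sum_iV_i'V_i'^*=\diag(P_1\Sigma_1,P_2\Sigma_2)\preceq\tau I$. Also $|w'_{ij}|^2\le2M$ and $\E|w'_{ij}|^2\le CM/n$, with the analogous bounds for the truncated $\Pi_{ij}$. This gives \textbf{A1} and $\iota_n=O(1/n)$. If $\varphi$ is a test function in dimension $2p$, then $x\mapsto\chi(\tr x/M)\varphi(V_i'xV_i'^*)$ is a bounded multiple of one in dimension two. Hence $\delta_j\le Cn^{-1}\sum_id(\hat\Pi_{ij},\Pi_{ij})$, which gives \textbf{A2}. Finally,
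\[
|\E w'_{ij}|\le|\E\,w_{ij}\mathbf 1_{\{|w_{ij}|\le1\}}|+C\sqrt M/n,
\]
and the left side of \eqref{means} is at most $2\tau n^{-1}\sum_{i,j}|\E w'_{ij}|^2$, which tends to zero. \qed

\subsection{Proof of Corollary \ref{lsd}}

By tightness and concentration, it suffices to show that $\E s_n(z)$ is a Cauchy sequence. If $p=p_0N$, $n=n_0N$ and $\Sigma_k=I_N\otimes\Sigma_k^0$, this follows from Theorem \ref{main}, because $F_{\bL}$ does not depend on $N$ by the first paragraph of Appendix \ref{app:amp}. We reduce to this case.

Fix $\epsilon$. Trim and center as above, which changes $\E s_n(z)$ by at most $\epsilon$ for large $n$. The new pairs satisfy $\mathbf C_2$ and \eqref{fit} with the truncated characteristic $\Pi'$. In the diagonal case choose $\tau$ outside the atoms of the limiting marginals. In the Toeplitz case choose it above both symbols. Now $\E\|AW_k\|_F^2\le C\|A\|_F^2$ for every $A$. So replacing $A_k$ by $A_k'$, with $\|A_k'\|^2\le\tau$, changes $\E s_n(z)$ by at most $Cp^{-1/2}\sum_k\|A_k-A_k'\|_F$.

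This can be made smaller than $\epsilon$, for all large $n$, with $A_k'=I_N\otimes(\Sigma_k^0)^{1/2}$ padded by zeros. Here $\Sigma_k^0$ is a fixed $p_0\times p_0$ matrix and $N=\lfloor p/p_0\rfloor$. In the diagonal case, approximate the limiting joint law by an empirical law on $p_0$ points, and match the points by permuting coordinates. Permutations preserve our hypotheses. In the Toeplitz case, let $\Sigma_k^0$ be the leading block and let $t_r$ be the Fourier coefficients of the symbol. Then
\[
\limsup_np^{-1}\|\Sigma_k-A_k'^2\|_F^2\le\sum_r|t_r|^2\min(1,|r|/p_0),
\]
which is small for large $p_0$. The Powers--St\o rmer inequality gives $\|A_k-A_k'\|_F^2\le\|\Sigma_k-A_k'^2\|_*\le\sqrt p\,\|\Sigma_k-A_k'^2\|_F$.

After repeating the block if necessary, choose $n_0$ with $1-\epsilon<cn_0/p_0<1$. Keep only $p_0N$ rows and $n_0N$ observations. This changes $\E s_n(z)$ by at most $C(z,c)\epsilon$ for large $n$. The remaining model is periodic and satisfies \eqref{fit} with $(cn_0/p_0)\Pi'$, so its expected transform converges. Since $\epsilon$ is arbitrary, the proof is complete. \qed

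\section{Proofs related to Section \ref{sec:fin}}\label{app:fin}

\subsection{Proof of Theorem \ref{finite}}

Condition $\mathbf C_2$ holds by Remark \ref{rem:C2}. Take $\Pi_{ij}=((R_{kl}),0)$. Taylor's formula gives $d(\hat\Pi_{ij},\Pi_{ij})\le2\,\E[|z_{ij}|^2\min(|z_{ij}|^2/n,1)]$, so \eqref{lind} implies \eqref{fit}. Each $\Lambda_j$ has no jumps, and its matrix $\sigma_j$ has blocks $\Sigma_{kl}/n$. Thus \eqref{system} is \eqref{det}, and (1) follows.

For (2), put
\[
Q(r)=(uI+r_1\Sigma_1+r_2\Sigma_2)^{-1},\qquad\Theta_{kn}(r)=p^{-1}\tr\Sigma_kQ(r),\qquad r\in\CC_R^2 .
\]
With $h_{kn}=p^{-1}\tr\Sigma_k\bar Q$, equation \eqref{det} gives
\begin{equation}\label{two}
h_n=\Theta_n(r_n),\qquad r_n=\rho(c_nh_n),\qquad1-us_{\bL}(z)=r_{1n}h_{1n}+r_{2n}h_{2n}.
\end{equation}
Since $H_{(1,0)},H_{(0,1)}\ne\delta_0$, there is $\epsilon>0$ such that, for large $n$, $\Sigma_k\succeq\epsilon P_k$ with projections $P_k$ of rank at least $2\epsilon p$.

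\textbf{Step 1: convergence of $\Theta_n$.} We have
\begin{equation}\label{ward}
p\,\Re\Theta_{kn}(r)=\eta\|\Sigma_k^{1/2}Q(r)\|_F^2+\sum_l\Re r_l\,\|\Sigma_k^{1/2}Q(r)\Sigma_l^{1/2}\|_F^2 ,
\end{equation}
and the same identity holds with $Q(r)^*$ on the right. The term $l=k$ is at least $p\,\Re r_k|\Theta_{kn}|^2$, so $|\Theta_{kn}|\le1/\Re r_k$. Hence the $\Theta_n$ form a normal family in $(u,r)\in\CC_R^3$. For positive $u,r_1,r_2$, the vector $\Theta_n$ is the gradient in $r$ of
\[
\frac1p\sum_i\log\frac{u+\lambda_i(r_1\Sigma_1+r_2\Sigma_2)}{u+\lambda_i(\Sigma_1+\Sigma_2)},
\]
with the eigenvalues in increasing order. Each logarithm is bounded in modulus by $\max_k|\log r_k|$. The quantile functions converge almost everywhere, so this average has a limit determined by $(H_t)$. By the identity theorem, $\Theta_n$ converges locally uniformly to a function $\Theta$ determined by $(H_t)$.

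\textbf{Step 2: compactness.} Let $u=1$. Then $\bar Q^*$ also solves \eqref{det}, so $h_{kn}$ and $r_{kn}$ are positive. By tightness, choose $R$ with $F_{\bL}(|y|\ge R)<\epsilon$ for all $n$. By Theorem \ref{amp},
\[
h_{kn}=\lim_{N\to\infty}(pN)^{-1}\E\tr\big[(I_N\otimes\Sigma_k)(S^{[N]}-zI)^{-1}\big].
\]
Together with \eqref{rep}, this gives $h_{kn}\ge\epsilon^2/(1+R^2)$. So $r_{kn}h_{kn}=c_nh_{1n}h_{2n}/(1+c_n^2h_{1n}h_{2n})$ is bounded below. On the other hand, $r_{kn}h_{kn}\le p^{-1}\tr r_{kn}\Sigma_k(I+r_{kn}\Sigma_k)^{-1}$. By $\mathbf C_3$, $r_{kn}$ is bounded below, and so $h_{kn}\le1/r_{kn}$ is bounded above.

The displayed limit holds for all $z$, and it shows that $u\mapsto h_{kn}$ is a holomorphic self-map of $\CC_R$. By the Schwarz--Pick lemma, $h_n$ stays in a compact subset of $\CC_R^2$ for each fixed $u\in\CC_R$. Every limit point solves $h=\Theta(\rho(ch))$.

\textbf{Step 3: uniqueness.} We use a hyperbolic contraction argument as in \cite{AEK}. On $\CC_R$ put $\delta(a,a')=|a-a'|/\sqrt{\Re a\,\Re a'}$. This quantity is invariant under inversion and positive scaling. By Cauchy--Schwarz, $\delta(a+b,a'+b')\le\max\{\delta(a,a'),\delta(b,b')\}$. Let $h,h'\in\CC_R^2$ be solutions with $\delta_*=\max_k\delta(h_k,h_k')>0$, and put $r=\rho(ch)$, $r'=\rho(ch')$. Since $1/r_1=ch_1+1/(ch_2)$, and similarly for $r_2$, we have $\delta(r_l,r_l')\le\delta_*$. The resolvent identity, Cauchy--Schwarz and \eqref{ward} give
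\[
|\Theta_{kn}(r)-\Theta_{kn}(r')|^2\le\delta_*^2\Big(\Re\Theta_{kn}(r)-\frac\eta p\|\Sigma_k^{1/2}Q(r)\|_F^2\Big)\Re\Theta_{kn}(r').
\]
By $\mathbf C_3$, all but $\epsilon p$ singular values of $Q(r)$ are bounded below, uniformly in $n$. As $\Sigma_k\succeq\epsilon P_k$, the subtracted term is bounded below. Letting $n\to\infty$ gives $\delta(h_k,h_k')<\delta_*$ for both $k$, a contradiction.

So $h_n$ converges, and by \eqref{two} so does $s_{\bL}(z)$. This proves (2). For (3), we may compute $\Theta$ from diagonal matrices whose joint ESD tends to $H$. This gives $\Theta(r)=\int\lambda(u+\lambda^Tr)^{-1}dH$, and \eqref{HPeq} is the limit of \eqref{two}. \qed

\subsection{An identity on the real axis}

The next lemma is the analogue of \cite[(4.7)]{HP}.

\begin{lemma}\label{ident}
Suppose that each $\sigma_j$ is zero and each $\nu_j$ is carried by matrices with one zero column. Let $u>0$. Then $\bar Q$ is positive definite, $\Lambda_j[\bar Q]=\diag(b_{1j},b_{2j})$ with independent nonnegative entries, and
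\[
1-us_{\bL}(-u)=\frac2p\sum_{j=1}^n\E\frac{b_{1j}b_{2j}}{1+b_{1j}b_{2j}} .
\]
\end{lemma}

\begin{proof}
Let $\xi$ have the single nonzero column $y$, in position $k$. Then $\xi^*Q\xi=(y^*Qy)e_ke_k^*$ and $\xi G\xi^*=G_{kk}yy^*$. So the system preserves the closed convex set of laws on positive semi-definite matrices, and the construction in Appendix \ref{app:amp} can be carried out within that set. The two entries are independent because they use disjoint parts of the Poisson process.

Write $\rho_{kj}=\rho_k(b_{1j},b_{2j})$. The quantity $p-u\tr\bar Q$ is the sum of $\rho\,y^*\bar Qy$ over the jumps $\rho\,yy^*$ of $\bar Q^{-1}$. By Mecke's formula and the Sherman--Morrison identity, its expectation is
\[
\sum_j\int\E\frac{\rho_{kj}\,y^*\bar Qy}{1+\rho_{kj}\,y^*\bar Qy}\,\nu_j(d\xi),
\]
with $\rho_{kj}$ and $\bar Q$ independent. Adding $a$ to $b_k$ changes $\rho_k$ into $\rho_k/(1+a\rho_k)$. So Mecke's formula for $\Lambda_j[\bar Q]$ shows that the same expression equals $\sum_j\E(b_{1j}\rho_{1j}+b_{2j}\rho_{2j})$.
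\end{proof}

\subsection{Proof of Theorem \ref{nec}}

Write the model with $q=2p$, $A_1=[I:0]$, $A_2=[0:I]$ and the pairs $(w_{ij}^{(1)},0)$ and $(0,w_{ij}^{(2)})$. Apply Theorem \ref{main} with $\Pi_{ij}=\hat\Pi_{ij}$, and Lemma \ref{ident} with $u=1$. Then $m_n=s_{\bL}(-1)$ converges to the value $m>0$ of \eqref{HPeq} at $z=-1$, which satisfies $c(1-m)=2c^2m^2/(1+c^2m^2)$.

Let $g_i=\bar Q_{ii}$. Since all variances equal $1/n$, we have $\E b_{kj}=n^{-1}\sum_i\E g_i=c_nm_n$. So $y_j=b_{1j}b_{2j}$ has mean $\bar y=c_n^2m_n^2$. By Lemma \ref{ident},
\[
\frac1n\sum_j\E\frac{(y_j-\bar y)^2}{(1+\bar y)^2(1+y_j)}=\frac{\bar y}{1+\bar y}-\frac1n\sum_j\E\frac{y_j}{1+y_j}=\frac{\bar y}{1+\bar y}-\frac{c_n(1-m_n)}2\longrightarrow0 .
\]
Cauchy--Schwarz gives $n^{-1}\sum_j\E|y_j-\bar y|\to0$. Conditioning on $b_{kj}$ and using Jensen's inequality, we get $n^{-1}\sum_j\E|b_{kj}-\E b_{kj}|\to0$.

The matrix $\bar Q$ is diagonal, and $\E(1/g_i)=1+n^{-1}\sum_{k,j}\E\rho_{kj}\le1+2c_n$. So $\E g_i\ge a:=1/(1+3c)$ for large $n$. Put $e(t)=e^{-t}-1+t$, which is convex and increasing on $[0,\infty)$. The Laplace transform of a Poisson sum and Jensen's inequality give
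\[
\sum_i\E\,e\big(a|w_{ij}^{(k)}|^2\big)\le\log\E\exp(\E b_{kj}-b_{kj})\le\exp(c_n)\,\E|b_{kj}-\E b_{kj}| .
\]
For $t\ge\epsilon^2$, $e(at)$ is at least a positive constant times $t$. Averaging over $j$ gives Lindeberg's condition for each $k$, and hence \eqref{lind}. \qed

\section{Proofs related to Section \ref{sec:stable}}\label{app:stable}

\begin{lemma}\label{hol}
Let $U,U'$ be random variables in $\CC_R$ with $\E e^{-tU}=\E e^{-tU'}$ for all $t\ge0$. Then $\E f(U)=\E f(U')$ for every bounded holomorphic $f$ on $\CC_R$. The same holds in several variables for vectors with independent coordinates.
\end{lemma}

\begin{proof}
Powers of $(1+U)^{-1}$ are Laplace integrals. So the claim holds for polynomials in $(1-U)/(1+U)$. The Fej\'er means of the Taylor series of $f$ in this variable converge boundedly and pointwise. For several variables, replace one coordinate at a time.
\end{proof}

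\subsection{Proof of Theorem \ref{stable}}

\textbf{Step 1: the characteristic.} Let $\nu_\beta(dt)=\beta t^{-1-\beta}dt/\Gamma(1-\beta)$. Let $\Pi$ have $\sigma=0$ and jumps $\sqrt t\,e_1$ and $\sqrt t\,e_2$, each with intensity $\nu_\beta$. By regular variation and independence of the two coordinates, $n\Law(x_{w_{11}})$ converges weakly on each set $\{\tr x>\epsilon\}$ to the image of the L\'evy measure of $\Pi$. By Karamata's theorem,
\[
\limsup_nn\E|w_{11}|^2\mathbf 1_{\{|w_{11}|^2\le\epsilon\}}=O(\epsilon^{1-\beta}).
\]
These facts give \eqref{fit} with $\Pi_{ij}=\Pi$, and the first two bounds in $\mathbf C_2$. The third follows by letting $n\to\infty$ and then $\epsilon\to0$ in
\[
\sqrt n\,|\E\,w_{11}\mathbf 1_{\{|w_{11}|\le1\}}|\le\big(n\E|w_{11}|^2\mathbf 1_{\{|w_{11}|^2\le\epsilon\}}\big)^{1/2}+\sqrt n\,\PP(|w_{11}|^2>\epsilon).
\]
So Theorem \ref{main} applies, and we set $F_{\alpha,n}=F_{\bL}$.

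\textbf{Step 2: reduction to two numbers.} As in \cite{BAG,BDG}, only moments of order $\beta$ matter. Let $(t_l)$ be Poisson with intensity $a\nu_\beta$. Let $y_l\in\CC_R\cup\{0\}$ be i.i.d.\ copies of $y$, with $0<\E|y|^\beta<\infty$. Then $\sum_lt_ly_l\in\CC_R$ almost surely, and
\begin{equation}\label{camp}
\E\exp\Big(-t\sum_lt_ly_l\Big)=\exp\big(-a\,t^\beta\,\E y^\beta\big).
\end{equation}
This is also the Laplace transform of $(a\E y^\beta)^{1/\beta}\zeta_1$. Here $(\E y^\beta)^{1/\beta}\in\CC_R$, because the sector $|\arg|<\beta\pi/2$ is convex.

Let $Q\in\DD_p$ be random with $\Re Q\succ0$. Define $h(Q)$ by the last formula in \eqref{stab}, with $Q$ in place of $\tilde Q$. Define $r$ and $\tilde Q$ from $h(Q)$ by the first two formulas. We have $\Lambda_j[Q]=\diag(b_1,b_2)$ with independent entries. By \eqref{camp}, $b_k$ has the Laplace transform of $c_n^{1/\beta}h_k(Q)\zeta_k$. For both variables, the real part is distributed as a positive multiple of $\zeta_k$, which has all negative moments. Also $|\rho_k(b)|\le1/\Re b_k$. Apply Lemma \ref{hol} to $\rho_k(b+\epsilon e_k)^\beta$ and let $\epsilon\downarrow0$. This gives $\E|\rho_k(b)|^\beta<\infty$, hence \eqref{integ}, and $\E\rho_k(b)^\beta=r_k^\beta$.

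With input $Q$, the right side of \eqref{system} is therefore $Q'=(uI+\sum_kA_kD_k'A_k)^{-1}$, where the diagonal matrices $D_k'$ have independent entries. By \eqref{camp}, these entries have the Laplace transform of $r_k\zeta_1$. By Lemma \ref{hol},
\begin{equation}\label{same}
Q'\text{ and }\tilde Q\text{ have the same moments,}\qquad h(Q')=h(\tilde Q).
\end{equation}
If $Q=\bar Q$ is the solution, then $Q'\overset d=\bar Q$. So $h(\bar Q)$ solves \eqref{stab}, and $s_{\bL}(z)=p^{-1}\E\tr\tilde Q$.

Conversely, let $h$ solve \eqref{stab}. By \eqref{same}, its matrix $\tilde Q$ is a moment solution. By Theorem \ref{amp}, $(A_k\tilde QA_k)_{ii}$ and $(A_k\bar QA_k)_{ii}$ have the same moments. Both lie in a fixed closed disc within $\CC_R\cup\{0\}$, on which $g^\beta$ is a uniform limit of polynomials. Hence $h=h(\tilde Q)=h(\bar Q)$.

\textbf{Step 3: the tail.} Fix $n$ and let $u\to+\infty$. By Lemma \ref{ident}, $0\preceq u\bar Q\preceq I$. Since $us_{\bL}(-u)\to1$, we have $u\bar Q\to I$ in probability, and so $(uh_k)^\beta\to m_k$. The $b_k$ are now positive, so they have exactly the laws of $c_n^{1/\beta}h_k\zeta_k$. Lemma \ref{ident} gives
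\begin{equation}\label{taub}
\int\frac{|y|^2}{u^2+|y|^2}\,dF_{\alpha,n}(y)=\frac2{c_n}\E\frac{\zeta_1\zeta_2}{t(u)+\zeta_1\zeta_2},\qquad
t(u)=\frac1{c_n^{2/\beta}h_1h_2}\sim\frac{u^2}{(c_n^2m_1m_2)^{1/\beta}} .
\end{equation}
We use two standard facts. First, $\PP(\zeta_1>t)\sim t^{-\beta}/\Gamma(1-\beta)$, and consequently \cite[Lemma 4.1]{JM}
\[
\PP(\zeta_1\zeta_2>t)\sim\beta\,\Gamma(1-\beta)^{-2}\,t^{-\beta}\log t .
\]
Second, let $\mu$ be a law on $[0,\infty)$, let $0<\beta<1$, and let $\ell$ be slowly varying. Then $\mu((t,\infty))\sim t^{-\beta}\ell(t)$ if and only if
\[
\int\frac{y}{t+y}\,\mu(dy)\sim\Gamma(1+\beta)\Gamma(1-\beta)\,t^{-\beta}\ell(t).
\]
This is Karamata's Tauberian theorem for Stieltjes transforms, combined with the monotone density theorem \cite[Theorems 1.7.4 and 1.7.2]{BGT}. Applying it to both sides of \eqref{taub} gives $F_{\alpha,n}(\{|y|>u\})\sim(2/c_n)\,\PP(\zeta_1\zeta_2>t(u))$, which is \eqref{tail}. \qed

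\end{document}
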